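# A SHORT PROOF OF gFDR CONTROL FOR GROUP SLOPE WITH ORTHOGONAL GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brzyski proved that suitably tuned group SLOPE controls the group false discovery rate in the Gaussian linear model with known variance and mutually orthogonal groups. We give a short, self-contained proof of this theorem, for arbitrary group sizes and positive weights. It consists of one perturbation of the solution and one use of independence.

**Contents.** 1 Introduction · 2 Background · 3 Notations and $J_\lambda$ norm properties · 4 group SLOPE

## 1 Introduction

### 1.1 Motivation

Let the explanatory variables in a linear regression be split into $m$ groups $I_1,\dots,I_m$, so that

$$y=\sum_{j=1}^m X_{I_j}\beta_{I_j}+z,\qquad z\sim\mathcal N(0,\sigma^2\mathbf I_n), \tag{1.1}$$

with a fixed design matrix $X$ and known $\sigma>0$. Group $j$ is *irrelevant* if $X_{I_j}\beta_{I_j}=0$, and $m_0$ denotes the number of such groups. Group SLOPE (gSLOPE) selects groups by least squares with a sorted $\ell_1$ penalty on the weighted group effects.

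The main theorem of Brzyski's thesis [1, Theorem 13] concerns designs in which different groups are orthogonal. For each $q\in(0,1)$ it gives tuning parameters under which the group false discovery rate (gFDR) is at most $qm_0/m$. The probabilistic part of its proof is brief. Most of the work goes into showing that, when a given group is selected, the number of selected groups can be computed without the data of that group. We show that this is immediate once the selected set is described in the right way.

### 1.2 Aims and Key Results

Our aim is to prove the theorem in full from first principles. Assume that the groups are orthogonal. Let $T_j$ be the length of the projection of $y$ onto the span of group $j$, divided by the weight of that group. The proof has two steps.

- We show that gSLOPE with parameters $\lambda_1\ge\dots\ge\lambda_m\ge0$ selects the smallest set $A$ maximizing
$$G(A)=\sum_{j\in A}T_j-\sigma(\lambda_1+\dots+\lambda_{|A|}).$$
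This takes a single perturbation, made directly in the group problem.
- We observe that $T_i$ cancels whenever two sets containing $i$ are compared. The best such set therefore does not depend on $T_i$, and in model (1.1) the bound $qm_0/m$ for Brzyski's parameters follows by independence.

The argument also covers the later version of the theorem [2, Theorem 2.5], which allows linearly dependent columns inside a group.

### 1.3 Outline

Section 2 discusses earlier work, none of which is needed in the proof. Section 3 contains the one inequality for the sorted $\ell_1$ norm that we use. In Section 4 we define gSLOPE, prove the theorem and compare the proof with the earlier ones.

## 2 Background

### 2.1 FDR control with SLOPE and group SLOPE

The false discovery rate was introduced by Benjamini and Hochberg [3]. A standard way to bound it is the leave-one-out argument [4], [5]. On the event that hypothesis $i$ is rejected, one replaces the number of rejections by a quantity that does not involve the $i$th statistic. This is combined with a threshold inequality of the kind that Blanchard and Roquain [6] call self-consistency. Our final computation is this standard one.

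Bogdan, van den Berg, Su and Candès [7] carried out the argument for SLOPE with an orthogonal design. They used two lemmas, one for the threshold inequality and one comparing SLOPE with a second SLOPE problem having one variable fewer. The proofs in [1] and [2] reduce gSLOPE to SLOPE with a diagonal design and extend both lemmas to that case. The same pair of lemmas is used in recent work on other error rates [8].

### 2.2 Descriptions of the support

The support of SLOPE is usually described through partial sums of sorted statistics, as in [7] and [1, Lemma 1]. Kos and Bogdan [9, Theorems 3.1 and 3.2] give such a description for any differentiable convex loss, and they remove the dependence on one coordinate by setting it to infinity. Dupuis and Tardivel [10] give an explicit formula for the proximal operator of the sorted $\ell_1$ norm.

There is also a general principle in submodular optimization. When a separable strictly convex loss is penalized by a Lovász extension, the strict level sets of the solution are the smallest minimizers of associated set functions. See Chambolle and Darbon [11] for total variation and Bach [12, Proposition 24] for the general case.

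After reduction to a scalar problem, our description of the selected set is an instance of this principle. It can also be deduced from [1, Corollary 3 and Lemma 1], so we do not claim the description itself as new. Our contribution is its direct proof for groups, together with the observation that in this unsorted form it makes the comparison lemma unnecessary.

## 3 Notations and $J_\lambda$ norm properties

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_A\in\mathbb R^m$ for the indicator vector of $A\subseteq\{1,\dots,m\}$. For $\lambda_1\ge\dots\ge\lambda_m\ge0$ put $\Lambda_k:=\lambda_1+\dots+\lambda_k$, with $\Lambda_0:=0$ and $\lambda_{m+1}:=0$. If $|c|_{(k)}$ denotes the $k$th largest magnitude in $c\in\mathbb R^m$, the sorted $\ell_1$ norm is

$$J_\lambda(c):=\sum_{k=1}^m\lambda_k|c|_{(k)}=\sum_{k=1}^m(\lambda_k-\lambda_{k+1})\max_{|B|=k}\sum_{j\in B}|c_j|. \tag{3.1}$$

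The second expression comes from summation by parts. It shows that $J_\lambda$ satisfies the triangle inequality.

**Proposition 1.** *Let $c\in\mathbb R^m$ be nonnegative with support $S$, and let $h>0$ satisfy $h\le c_j$ for all $j\in S$. Then for every $A\subseteq\{1,\dots,m\}$,*

$$J_\lambda(c-h\mathbf 1_S+h\mathbf 1_A)\le J_\lambda(c)-h\Lambda_{|S|}+h\Lambda_{|A|}. \tag{3.2}$$

*Proof.* Subtracting $h$ from all positive entries of $c$ keeps the entries nonnegative and in the same order. Hence $J_\lambda(c-h\mathbf 1_S)=J_\lambda(c)-h\Lambda_{|S|}$. Since $J_\lambda(h\mathbf 1_A)=h\Lambda_{|A|}$, the triangle inequality gives (3.2). ■

## 4 group SLOPE

### 4.1 Formulation of the optimization problem

Let $E_j$ be the column space of $X_{I_j}$, of dimension $l_j\ge1$, and let $w_1,\dots,w_m$ be positive weights. A gSLOPE estimate $\beta^{\rm gS}$ is any minimizer of

$$\frac12\|y-Xb\|^2+\sigma J_\lambda\big(w_1\|X_{I_1}b_{I_1}\|,\dots,w_m\|X_{I_m}b_{I_m}\|\big). \tag{4.1}$$

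**Definition 1.** *Let $S:=\{j: X_{I_j}\beta^{\rm gS}_{I_j}\neq0\}$ be the set of selected groups and $H_0$ the set of irrelevant groups. Then*

$$\mathrm{gFDR}:=\mathbb E\left[\frac{|S\cap H_0|}{\max\{|S|,1\}}\right].$$

**Remark 1.** Problem (4.1) is the formulation of [2], and it contains that of [1]. In [1] each $X_{I_j}$ has full column rank and is first standardized. One writes $X_{I_j}=U_jM_j$, with $U_j^{\mathsf T}U_j=\mathbf I_{l_j}$ and $M_j$ invertible, regresses on the matrices $U_j$, and penalizes the norms of their coefficient vectors $a_j$. The substitution $a_j=M_jb_{I_j}$ gives $U_ja_j=X_{I_j}b_{I_j}$ and $\|a_j\|=\|X_{I_j}b_{I_j}\|$. Thus the objective, $S$ and $H_0$ are the same in both formulations.

### 4.2 Selected groups in the orthogonal situation

From now on $X_{I_i}^{\mathsf T}X_{I_j}=0$ for $i\ne j$, so the spaces $E_j$ are mutually orthogonal. Let $y_j$ be the orthogonal projection of $y$ onto $E_j$. In the variables $\theta_j=X_{I_j}b_{I_j}\in E_j$, the objective (4.1) equals, up to an additive constant,

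$$\frac12\sum_{j=1}^m\|y_j-\theta_j\|^2+\sigma J_\lambda\big(w_1\|\theta_1\|,\dots,w_m\|\theta_m\|\big). \tag{4.2}$$

The penalty is convex and nonnegative by (3.1). Hence (4.2) is strictly convex and coercive, and has a unique minimizer $\hat\theta$. In particular, all solutions of (4.1) give the same set $S=\{j:\hat\theta_j\ne0\}$. Define

$$T_j:=\frac{\|y_j\|}{w_j},\qquad G(A):=\sum_{j\in A}T_j-\sigma\Lambda_{|A|}.$$

**Lemma 1.** *If the groups are orthogonal, then for every $y\in\mathbb R^n$ and every $A\subseteq\{1,\dots,m\}$,*

$$G(S)-G(A)\ \ge\ \sum_{j\in S\setminus A}\frac{\|\hat\theta_j\|}{w_j}. \tag{4.3}$$

*Consequently, $S$ maximizes $G$ and is contained in every maximizer of $G$.*

*Proof.* We slightly shrink the groups in $S\setminus A$ and switch on those in $A\setminus S$. Choose unit vectors $u_j\in E_j$ such that $\hat\theta_j=\|\hat\theta_j\|u_j$ for $j\in S$, and $y_j=\|y_j\|u_j$ for $j\notin S$. For small $h>0$, replace each $\hat\theta_j$ by

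$$\hat\theta_j+\frac{hd_j}{w_j}\,u_j,\qquad\text{where } d:=\mathbf 1_A-\mathbf 1_S .$$

This adds $hd$ to the vector of weighted norms $(w_j\|\hat\theta_j\|)_{j\le m}$. By Proposition 1, the change of the penalty in (4.2) is at most $h\sigma(\Lambda_{|A|}-\Lambda_{|S|})$. The change of the quadratic term is

$$h\Bigg[\sum_{j\in S\setminus A}\frac{u_j^{\mathsf T}y_j-\|\hat\theta_j\|}{w_j}-\sum_{j\in A\setminus S}T_j\Bigg]+O(h^2).$$

The total change is nonnegative, because $\hat\theta$ is optimal. Dividing by $h$, letting $h\to0$ and using $u_j^{\mathsf T}y_j\le\|y_j\|$, we get

$$0\le\sum_{j\in S\setminus A}T_j-\sum_{j\in A\setminus S}T_j+\sigma\big(\Lambda_{|A|}-\Lambda_{|S|}\big)-\sum_{j\in S\setminus A}\frac{\|\hat\theta_j\|}{w_j},$$

which is (4.3). The right side of (4.3) is nonnegative, and it is positive unless $S\subseteq A$. ■

### 4.3 Control of gFDR

**Theorem 1** (gFDR control for orthogonal groups; [1, Theorem 13], [2, Theorem 2.5]). *In model (1.1), assume that $X_{I_i}^{\mathsf T}X_{I_j}=0$ for all $i\ne j$. Let $q\in(0,1)$, let $w_1,\dots,w_m>0$, and put*

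$$\lambda_r:=\max_{1\le j\le m}\frac1{w_j}F^{-1}_{\chi_{l_j}}\Big(1-\frac{qr}{m}\Big),\qquad r=1,\dots,m,$$

*where $F_{\chi_l}$ is the distribution function of the $\chi$ distribution with $l$ degrees of freedom. Then the gSLOPE estimate (4.1) satisfies*

$$\mathrm{gFDR}\le q\,\frac{m_0}{m}.$$

*Proof.* The sequence $\lambda$ is positive and nonincreasing, so Lemma 1 applies. The $y_j$ are projections of an isotropic Gaussian vector onto orthogonal subspaces, hence $T_1,\dots,T_m$ are independent. Fix $i\in H_0$. Then $\|y_i\|/\sigma\sim\chi_{l_i}$, and therefore

$$\mathbb P(T_i>\sigma\lambda_r)=1-F_{\chi_{l_i}}(w_i\lambda_r)\le\frac{qr}{m},\qquad r=1,\dots,m. \tag{4.4}$$

Maximize $G$ over the sets containing $i$, and let $R_i\ge1$ be the smallest size of a set attaining this maximum. All these sets have the summand $T_i$ in common. So $R_i$ is determined by finitely many linear comparisons among $(T_j)_{j\ne i}$, and is independent of $T_i$.

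Suppose that $i\in S$. By Lemma 1, $S$ is the smallest maximizer of $G$ among all sets, hence also among those containing $i$. Thus $R_i=|S|$. Lemma 1 also gives $T_i-\sigma\lambda_{|S|}=G(S)-G(S\setminus\{i\})>0$. These two facts, independence and (4.4) yield

$$\mathbb E\left[\frac{\mathbb 1\{i\in S\}}{\max\{|S|,1\}}\right]\le\mathbb E\left[\frac{\mathbb 1\{T_i>\sigma\lambda_{R_i}\}}{R_i}\right]=\sum_{r=1}^m\mathbb P(R_i=r)\,\frac{\mathbb P(T_i>\sigma\lambda_r)}{r}\le\frac qm .$$

Summing over the $m_0$ indices $i\in H_0$ proves the theorem. ■

**Remark 2.** For $X^{\mathsf T}X=\mathbf I_m$, groups of size one and unit weights, we have $\lambda_r=\Phi^{-1}\big(1-qr/(2m)\big)$, where $\Phi$ is the standard normal distribution function. The argument therefore also proves the FDR theorem for SLOPE in [7].

### 4.4 Comparison with earlier proofs

The table lists the stages of the proof in [1], with the numbering used there. The proof in [2] follows the same plan.

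| Stage in [1] | Present proof |
|---|---|
| Reduction to SLOPE with a diagonal design (Proposition 15, Lagrange multipliers) | The inequality $u_j^{\mathsf T}y_j\le\Vert y_j\Vert$ |
| Signs, permutations and ordering of the support (Propositions 8 and 11–13, Corollary 3) | Not needed, since the statistics are never sorted |
| Two families of partial-sum inequalities (Lemma 1, Appendix A.1) | The single inequality (4.3) |
| Threshold inequality (Lemma 2) | The case $A=S\setminus\{i\}$ of (4.3) |
| Comparison with a second SLOPE problem with shifted parameters (Lemma 3, Appendix A.2) | Cancellation of the common summand $T_i$ |

The original proof perturbs an optimal solution five times, once in its Proposition 13 and twice in each of its Lemmas 1 and 3. Here this is done once. A proof built on [9], [10] or [12] would still need the reduction from groups to scalars, as well as the proof of the result it quotes. Proposition 1 and Lemma 1 replace both, using only the triangle and Cauchy–Schwarz inequalities.
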